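# Chernoff-Hoeffding Bounds for Markov Chains: How Much Can Irreversibility Help?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant, the best Chernoff-Hoeffding bound obtainable from a finite Markov chain by giving it memory and making it irreversible. Let $M$ be a lazy irreducible chain on $n$ states. A *lift* of $M$ is a chain on a larger state space that crosses every edge of $M$ with the same stationary frequency as $M$. We define a parameter $\Gamma=\Gamma(M)$ by a semidefinite program. We then construct a lift on which the total weight $X$ of a $t$-step stationary walk satisfies
$$\Pr[|X-\mu t|\ge\delta\mu t]\le 2\exp\big(-\Omega(\min\{\delta,\delta^2\}\,\mu t/\Gamma)\big)$$
for all $[0,1]$-valued weight functions of mean $\mu$. No stationary process with the same edge frequencies, Markovian or not, improves on $\Gamma$ by more than a constant factor. The optimal $L_2$ relaxation time among all lifts is also $\Theta(\Gamma)$.

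In terms of the conductance $\Phi$, we have $\Omega(1/\Phi)\le\Gamma\le O(\sqrt{\log n}/\Phi)$, and the upper bound is tight up to a factor of $\log\log n$.

Both results have versions in which only a graph and a stationary distribution are prescribed. Vertex expansion then replaces conductance, and the factor $\sqrt{\log n}$ is tight.

## 1 Introduction

This paper asks how well the time average of a random walk can be made to concentrate if the walk may use memory but must use each edge as often as a given Markov chain does.

Let $(V_1,V_2,\dots)$ be a stationary process on a finite set $V$ with marginal $\pi$. For a weight function $f:V\to[0,1]$ with mean $\mu>0$, put $X\triangleq\sum_{i=1}^tf(V_i)$. A Chernoff-Hoeffding bound has the form
$$\Pr[|X-\mu t|\ge\delta\mu t]\le2\exp\left(-\min\{\delta,\delta^2\}\,\frac{\mu t}{\tau}\right)\qquad\text{for all } f,\ t\ge1,\ \delta>0.\tag{1}$$
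We call the least such $\tau$ the *Chernoff time* of the process. It is $O(1)$ for independent samples, and $O(1/(1-\lambda))$ for a Markov chain with spectral expansion $\lambda$ [16, 24]. Chung, Lam, Liu and Mitzenmacher [7] proved that it is also at most a constant times the mixing time, whether or not the chain is reversible. Paulin's pseudo-spectral gap [27] covers both bounds. Chatterjee's singular value gap [5] (see also [11]) has since led to further tail bounds [18, 29].

These results evaluate a chain that has already been chosen. A main reason to study irreversible chains is that they can be better choices. A walk on the $n$-cycle that remembers its direction equilibrates in about $n$ steps instead of $n^2$ [9]. Chen, Lovász and Pak [6] formalized such modifications as lifts. They determined the best *mixing time* of a lift, measured by stopping rules, in terms of a multicommodity flow. The answer lies between $\Omega(1/\Phi)$ and $O(\log(1/\pi_{\min})/\Phi)$. See [1, 19] for later developments.

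The best mixing time does not determine the best concentration. On a constant-degree expander every lift needs $\Omega(\log n)$ steps to mix, while the Chernoff time is $O(1)$. A similar example is used in [7] to compare the two kinds of bounds. For the $L_2$ relaxation time, it is known that lifting gains at most a square root and that this gain is attained in certain families; see Eberle and Lörler [10] for diffusions. We know of no characterization, for general chains, of either the best relaxation time or the best Chernoff time of a lift.

We make two contributions. First, we show that both optima are $\Theta(\Gamma(M))$, where $\Gamma(M)$ is the value of a semidefinite program of polynomial size. This is the counterpart of the Chen-Lovász-Pak theorem for concentration and relaxation. The lower bound applies to processes with unlimited memory, while the matching lift has only $O(n^2\Gamma)$ states.

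Second, we compare the optimum with the conductance. The conductance bound can always be approached within $O(\sqrt{\log n})$. However, there are chains for which it permits a quadratic speed-up and every lift gains at most a constant factor.

Our program is dual to the *expander flows* of Arora, Rao and Vazirani [2]. Building a lift from the paths of a flow is the idea of [6], and Jung, Shah and Shin [19] routed a fixed expander in order to make that lift smaller. Two difficulties remain. A concentration inequality has to be turned into an expander flow, including on very small sets. An optimal flow may also contain long paths, on which a lift would be trapped. We remove these paths at a constant loss by replacing all of them with one single-commodity flow.

## 2 Preliminaries

Throughout, $M$ is an irreducible chain on a set $V$ of $n\ge2$ states. Its stationary distribution is $\pi$, and its edge frequencies are $Q(x,y)\triangleq\pi(x)M(x,y)$. It is *lazy* if $M(x,x)\ge1/2$ for all $x$. Let $E$ be the set of pairs $(x,y)$ with $x\ne y$ and $Q(x,y)>0$. The letters $c,C$ denote positive universal constants.

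Stationarity gives $Q(A,A^c)=Q(A^c,A)$. The *conductance* is
$$\Phi\triangleq\min_{0<\pi(A)\le1/2}Q(A,A^c)/\pi(A).$$
For a reversible chain, Cheeger's inequality [28] states that
$$\tfrac12\sum_{x,y}Q(x,y)(g(x)-g(y))^2\ge\tfrac12\Phi^2\,\mathrm{Var}_\pi(g)\qquad\text{for all }g:V\to\mathbb R.\tag{2}$$

**Definition 2.1 (Realizations and lifts).** A *realization* of $M$ is a stationary process $(V_i)$ on $V$ with $\Pr[V_1=x,V_2=y]=Q(x,y)$. A *lift* of $M$ is an irreducible chain $\hat M$ on a finite set $\hat V$, together with a map $\hat V\to V$ that sends the stationary walk on $\hat M$ to a realization of $M$.

The *spectral expansion* $\lambda(N)$ of a chain $N$ is its operator norm on mean-zero functions in $L_2$ of the stationary distribution. The *relaxation time* is $t_{\rm rel}(N)\triangleq\min\{s\ge1:\lambda(N^s)\le1/2\}$. The next lemma is essentially the argument of [7]. Appendix B proves it in the form we need.

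**Lemma 2.2.** *Let $N$ be a chain with stationary distribution $\rho$ and $t_{\rm rel}(N)=s$. Let $f_1,\dots,f_t$ be $[0,1]$-valued weight functions with common mean $\mu$, and let $X=\sum_if_i(V_i)$. For the stationary walk, (1) holds with $\tau=36s$. For the walk started from $\varphi$, it holds with $\tau=72s$ and prefactor $2\|\varphi\|_\rho$, where $\|\varphi\|_\rho^2=\sum_z\varphi(z)^2/\rho(z)$.*

A *path* is a sequence $\gamma=(\gamma_0,\dots,\gamma_k)$ whose consecutive pairs lie in $E$. States may repeat. Its length is $|\gamma|=k$, and its endpoints are $\gamma^-=\gamma_0$ and $\gamma^+=\gamma_k$. For $\ell:E\to[0,\infty)$, let $\ell(\gamma)$ be the sum of $\ell$ along $\gamma$. For $v:V\to\mathbb R^n$, let $\mathrm{Var}_\pi(v)=\mathbb E_\pi\|v-\mathbb E_\pi v\|^2$.

**Definition 2.3 (The parameter $\Gamma$).** A pair $(v,\ell)$ is *admissible* if
$$\|v(\gamma^-)-v(\gamma^+)\|^2\le\ell(\gamma)\qquad\text{for every path }\gamma.$$
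We define $\Gamma(M)$ as the supremum of $\mathrm{Var}_\pi(v)\big/\sum_{e\in E}Q(e)\ell(e)$ over admissible pairs with $v$ nonconstant.

Admissibility is equivalent to the existence of numbers $d(x,z)$ with
$$d(x,x)=0,\qquad \|v(x)-v(z)\|^2\le d(x,z),\qquad d(x,z)\le\ell(x,y)+d(y,z)\ \text{ for }(x,y)\in E.$$
Thus $1/\Gamma$ is the value of a semidefinite program of polynomial size in $\ell$, $d$ and the Gram matrix of $v$. Taking $v=\mathbf 1_A$, with $\ell$ the indicator of the edges that cross the cut in either direction, gives
$$\Gamma\ge\frac1{4\Phi}.\tag{3}$$
In particular, $\Gamma\ge1/2$ for a lazy chain.

A *flow* is a function $R:E\to[0,\infty)$. We write $R_{\rm out}(x)$ and $R_{\rm in}(x)$ for its total outflow and inflow at $x$, and $\mathrm{div}R=R_{\rm out}-R_{\rm in}$. The restriction of $Q$ to $E$ has zero divergence. If $M$ is lazy, its inflow and outflow at $x$ are at most $\pi(x)/2$.

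A *routing* is a finite nonnegative measure $m$ on paths. We use the following notation.

- The flow $\mathrm{load}_m(e)$ is the sum over $\gamma$ of $m(\gamma)$ times the number of times $\gamma$ crosses $e$.
- The measures $m^-$ and $m^+$ on $V$ are the images of $m$ under $\gamma\mapsto\gamma^-$ and $\gamma\mapsto\gamma^+$.
- The energy is $\mathcal E_m(g)\triangleq\sum_\gamma m(\gamma)\|g(\gamma^-)-g(\gamma^+)\|^2$, and $\partial_m(A)\triangleq\mathcal E_m(\mathbf 1_A)$.

Every routing satisfies
$$m^--m^+=\mathrm{div}(\mathrm{load}_m),\qquad\partial_m(A)\ge m^-(A)-m^+(A).\tag{4}$$

## 3 Optimal Chernoff-Hoeffding Bounds for Lifted Markov Chains

The following is our main theorem.

**Theorem 3.1.** *Let $M$ be a lazy irreducible chain on $n$ states, and let $\Gamma=\Gamma(M)$.*

1. *Every realization of $M$ has Chernoff time at least $\Gamma/512$.*
2. *There is a lift $\hat M$ with $O(n^2\Gamma)$ states and $t_{\rm rel}(\hat M)\le C\Gamma$. Let $\hat\pi$ be its stationary distribution. For a walk on $\hat M$ started from $\varphi$, and weight functions $f_i:\hat V\to[0,1]$ with common mean $\mu$,*
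$$\Pr[|X-\mu t|\ge\delta\mu t]\le2\|\varphi\|_{\hat\pi}\exp\left(-\min\{\delta,\delta^2\}\,\frac{\mu t}{C\Gamma}\right).$$

*Consequently, the optimal Chernoff time among realizations, the optimal Chernoff time among lifts, and the optimal relaxation time among lifts are all $\Theta(\Gamma)$.*

Some comments will help to interpret the statement.

**Comparison with the spectral gap.** Suppose $M$ is reversible with spectral gap $\eta$. If admissibility were required only of single edges, the supremum in Definition 2.3 would equal $1/(2\eta)$. Together with (2) and (3), this gives
$$\frac1{4\sqrt{2\eta}}\le\Gamma\le\frac1{2\eta}.$$
The theorem locates each chain between a quadratic speed-up and no speed-up. On the $n$-cycle, with $v$ the standard map to the unit circle, single edges require only $\ell\approx1/n^2$, while long paths force $\ell\approx1/n$. This accounts for the speed-up in [9].

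**Other notions of spectral gap.** The lift in part 2 has pseudo-spectral gap $\Omega(1/\Gamma)$, and hence singular value gap $\Omega(1/\Gamma)$ by [5, Section 1.9]. Conversely, the proof of part 1 uses only inequality (5) below. By [5, Theorem 1.2], that inequality holds with $\tau$ equal to the inverse singular value gap. So the optimal values of both gaps among lifts are $\Theta(1/\Gamma)$.

**The role of laziness.** Part 1 does not use laziness. Part 2 needs some such assumption, since every lift of a periodic chain is periodic. Replacing $M$ by $(I+M)/2$ only doubles $\Gamma$.

**Limits of the result.** The lift is built from an explicit description of $M$. We do not claim that it can be implemented locally when the state space is exponentially large.

*Proof (of Theorem 3.1).* We use three claims, which are proved in the next three subsections.

**Claim 3.2.** *If a realization of an irreducible chain $M$ satisfies (1), then $\Gamma(M)\le512\,\tau$.*

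**Claim 3.3.** *Let $M$ be lazy and let $T=\lceil16\Gamma\rceil$. There is a routing $m$, supported on at most $2n^2$ paths, such that*

- *(a) every path has length between $1$ and $T$;*
- *(b) $\mathrm{load}_m=TQ$ on $E$;*
- *(c) $m^-=m^+\le9\pi$;*
- *(d) $\mathcal E_m(g)\ge\mathrm{Var}_\pi(g)/576$ for all $g:V\to\mathbb R$.*

**Claim 3.4.** *Given such a routing, $M$ has a lift $\hat M$ with at most $n+2n^2T$ states and $\lambda(\hat M^{2T})\le1-c$.*

Claim 3.2 is part 1. Since $T\le18\Gamma$, Claims 3.3 and 3.4 give a lift with $O(n^2\Gamma)$ states and $t_{\rm rel}(\hat M)\le C\Gamma$. Lemma 2.2 then gives the tail bound in part 2.

For the last assertion, apply Lemma 2.2 and part 1 to an arbitrary lift. Its relaxation time is at least $\Gamma/(36\cdot512)$. ∎

### 3.1 From Concentration to Expansion

Here we prove Claim 3.2. The idea is that two random positions in a window of length $O(\tau)$ are related like the endpoints of a random edge of an expander.

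*Proof (of Claim 3.2).* Fix a set $A$ with $\mu=\pi(A)>0$ and an integer $s\ge1$. Let $B=\sum_{i=1}^s\mathbf 1_A(V_i)$. We first show that
$$\mathbb E\,(B/s)^2\le\mu^2+8\mu\tau/s.\tag{5}$$

When $\mu$ is small, (1) says too little about time $s$, so we apply it at a later time. Let $k=\lceil\tau/(\mu s)\rceil$ and $t=ks$, so that $\mu t\ge\tau$. Let $X$ count the visits to $A$ up to time $t$. Integrating (1) gives
$$\mathrm{Var}(X)\le\int_0^\infty4u\left(e^{-u^2/(\mu t\tau)}+e^{-u/\tau}\right)du=2\mu t\tau+4\tau^2\le6\mu t\tau.$$
If $k=1$, this proves (5). If $k\ge2$, then $\mu t\le2\tau$, and so $\mathbb EX^2\le8\mu t\tau$. Now $X$ is a sum of $k$ nonnegative variables, each distributed as $B$. Hence $k\,\mathbb EB^2\le\mathbb EX^2\le8\mu ks\tau$, which again proves (5).

Take $s=\lceil32\tau\rceil$. Let $I,J$ be independent and uniform on $\{1,\dots,s\}$, and independent of the process. The law $D$ of $(V_I,V_J)$ is symmetric with marginals $\pi$, so it gives the edge frequencies of a reversible chain. For $\mu=\pi(A)\le1/2$, inequality (5) yields
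$$D(A,A^c)=\mu-\mathbb E(B/s)^2\ge\mu-\mu^2-\mu/4\ge\mu/4.$$
Applying (2) to each coordinate of a map $v$, we obtain
$$\mathrm{Var}_\pi(v)\le16\,\mathbb E\|v(V_I)-v(V_J)\|^2.$$

Let $(v,\ell)$ be admissible, and set $\ell(x,x)=0$. After its holding steps are deleted, the trajectory between times $I$ and $J$ is a path. Therefore
$$\mathbb E\|v(V_I)-v(V_J)\|^2\le\mathbb E\sum_{i<s}\ell(V_i,V_{i+1})=(s-1)\sum_eQ(e)\ell(e).$$
Since $s-1\le32\tau$, the claim follows. ∎

### 3.2 Routing an Expander along Short Paths

We prove Claim 3.3 in two stages. Duality first gives a random path that is short on average.

**Lemma 3.5.** *There is a probability measure $m_0$ on paths with $m_0^-=m_0^+=\pi$ and $\mathrm{load}_{m_0}=\Gamma Q$, such that $\partial_{m_0}(A)\ge\frac38\pi(A)$ whenever $\pi(A)\le1/2$.*

*Proof.* Let $\mathcal K$ be the compact convex set of routings on simple paths of positive length with load at most $\Gamma Q$. Since $\ell\ge0$, admissibility needs to be checked only on simple paths. For fixed $v$, linear programming duality therefore gives
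$$\max_{m\in\mathcal K}\mathcal E_m(v)=\min\Big\{\Gamma\sum_eQ(e)\ell(e):(v,\ell)\text{ admissible}\Big\}\ge\mathrm{Var}_\pi(v).$$
The energy is bilinear in $m$ and the Gram matrix of $v$. The Gram matrices of centered maps of variance one form a compact convex set. By the minimax theorem, a single $m\in\mathcal K$ satisfies $\mathcal E_m(g)\ge\mathrm{Var}_\pi(g)$ for all $g$.

Add one-edge paths to $m$ until its load is exactly $\Gamma Q$. This does not decrease the energy, and (4) now gives $m^-=m^+$.

Consider the continuous-time chain that, at state $x$, selects each path $\gamma$ with $\gamma^-=x$ at rate $m(\gamma)/\pi(x)$ and jumps to $\gamma^+$. Since $m^-=m^+$, the distribution $\pi$ is stationary. For mean-zero $g$, the semigroup $P_u$ of this chain satisfies
$$\frac d{du}\|P_ug\|^2_{L_2(\pi)}=-\mathcal E_m(P_ug)\le-\|P_ug\|^2_{L_2(\pi)}.$$
Hence $\lambda(P_1)\le e^{-1/2}$.

Start the chain from $\pi$, and let $m_0$ be the law of the concatenation of the paths selected up to time $1$. Each $\gamma$ is selected $m(\gamma)$ times on average, so $\mathrm{load}_{m_0}=\Gamma Q$. For mean-zero $g$,
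$$\mathcal E_{m_0}(g)=2\,\mathrm{Var}_\pi(g)-2\,\mathbb E_\pi[g\,P_1g]\ge2(1-e^{-1/2})\mathrm{Var}_\pi(g)\ge\tfrac34\mathrm{Var}_\pi(g).$$
Taking $g=\mathbf 1_A-\pi(A)$ completes the proof. ∎

We cannot simply discard the long paths of $m_0$, because they may carry the whole boundary of some small set. Cutting them into pieces does not obviously help either, since a boundary can be lost in the same way as the energy of a sum is lost in its summands. We will instead replace them by a single-commodity flow. By (4), the boundary supplied by the divergence of such a flow survives any cutting.

**Lemma 3.6.** *Let $R$ be a flow, let $h=\max\{R_{\rm in},R_{\rm out}\}$, and let $T\ge1$ be an integer. Then $R$ is the load of a routing $m$ on paths of length at most $T$, with $m^\pm\le|\mathrm{div}R|+h/T$.*

*Proof.* Put $a=h-R_{\rm in}$ and $b=h-R_{\rm out}$. Both are at most $|\mathrm{div}R|$. A particle at $x$ moves to $y$ with probability $R(x,y)/h(x)$, and stops with probability $b(x)/h(x)$.

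Release mass $h$ at time $0$ and mass $a$ at each of the times $1,\dots,T-1$. Stop all remaining particles at time $T$. By induction, the mass present at each time $0,\dots,T-1$ is $h$. So each of the $T$ steps contributes load $R$.

Let $m$ be the resulting measure on trajectories, divided by $T$. Then $m^-=(h+(T-1)a)/T$ and $m^+=b+R_{\rm in}/T$. ∎

*Proof (of Claim 3.3).* We add together three routings.

**The short paths.** Let $m_1$ be the restriction of $m_0$ to paths of length at most $T$. The mean length under $m_0$ is at most $\Gamma/2$, so the discarded paths have mass at most $1/32$. Let $\nu$ be the sum of their two endpoint measures. Then $\nu\le2\pi$ and $\nu(V)\le1/16$. For $\pi(A)\le1/2$,
$$\partial_{m_1}(A)\ge\tfrac38\pi(A)-\nu(A).\tag{6}$$

**Replacing the long paths.** Let $\sigma=\nu-\nu(V)\pi$. For every set $A$ we have $\sigma(A)\le2\pi(A)$ and $\sigma(A)=-\sigma(A^c)\le\pi(A^c)/16$. By (3),
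$$\sigma(A)\le2\min\{\pi(A),\pi(A^c)\}\le8\Gamma\,Q(A,A^c).$$
Gale's theorem [15] says that a signed measure of total mass zero is the divergence of a flow within given capacities if its mass on every set is at most the capacity leaving that set. So there is a flow $F\le8\Gamma Q$ with $\mathrm{div}F=\sigma$.

The inflow and outflow of $F$ are at most $4\Gamma\pi\le T\pi/4$, and $|\sigma|\le2\pi$. Lemma 3.6 gives a routing $m_2$ with load $F$, lengths at most $T$, and $m_2^\pm\le3\pi$. By (4),
$$\partial_{m_2}(A)\ge\sigma(A)\ge\nu(A)-\pi(A)/16.$$
When we add this to (6), the terms $\nu(A)$ cancel:
$$\partial_{m_1+m_2}(A)\ge\pi(A)/4\qquad\text{whenever }\pi(A)\le1/2.\tag{7}$$

**Using the remaining capacity.** The routing $m_1+m_2$ has load at most $9\Gamma Q\le TQ$, and its endpoint measures are at most $4\pi$. The flow $R=TQ-\mathrm{load}_{m_1+m_2}$ therefore has $|\mathrm{div}R|\le4\pi$, and its inflow and outflow are at most $T\pi/2$. Lemma 3.6 gives a routing $m_3$ with load $R$, lengths at most $T$, and $m_3^\pm\le5\pi$.

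Let $m=m_1+m_2+m_3$, with the paths of length zero removed. Then (a) and (b) hold, and (c) follows from (4).

For $x\ne y$, let $D(x,y)$ be the mass under $m$ of the paths from $x$ to $y$ or from $y$ to $x$. The row sums of $D$ are at most $18\pi$. So $D/18$, completed on the diagonal, gives the edge frequencies of a reversible chain with stationary distribution $\pi$. By (7), its conductance is at least $1/72$. Inequality (2) gives $\mathcal E_m(g)/18\ge\mathrm{Var}_\pi(g)/(2\cdot72^2)$, which is (d).

Finally, (b)–(d) depend only on the load and on the mass of paths between each ordered pair of states. These are at most $2n^2$ linear functionals of $m$. Carathéodory's theorem for cones reduces the support to at most $2n^2$ paths. ∎

### 3.3 Bounding the Spectral Expansion of the Lift

The lift has a *resting state* $x$ for each $x\in V$. It also has a state $(\gamma,j)$ for each path $\gamma$ in the support of $m$ and each $1\le j<|\gamma|$, and this state projects to $\gamma_j$. We identify $(\gamma,0)$ and $(\gamma,|\gamma|)$ with the resting states $\gamma^-$ and $\gamma^+$.

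Give the loop at the resting state $x$ frequency $Q(x,x)$, and give each step $(\gamma,j)\to(\gamma,j+1)$ frequency $m(\gamma)/T$. By (c), inflow equals outflow at every state. By (b), these frequencies project to $Q$. They therefore define a chain $\hat M$ with stationary distribution
$$\hat\pi(x)=Q(x,x)+m^-(x)/T\in[\pi(x)/2,\ \pi(x)],\qquad\hat\pi(\gamma,j)=m(\gamma)/T.$$
It is irreducible by (c) and (d), so it is a lift. At a resting state $x$, it leaves with probability
$$q(x)=\frac{m^-(x)}{T\hat\pi(x)}\le\min\{1/2,\ 18/T\}.$$

The chain moves deterministically along paths. As soon as one path has length at least three, $\lambda(\hat M)=1$, for the reason identified in [7, Appendix A]. We therefore estimate the loss of norm over $2T$ steps together. The argument is in the spirit of the space-time Poincaré inequalities used in [10].

*Proof (of Claim 3.4).* Let $u_0:\hat V\to\mathbb R$ have mean zero, and put $u_i=\hat M^iu_0$. With norms in $L_2(\hat\pi)$, define
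$$\Delta_i=\|u_i\|^2-\|u_{i+1}\|^2,\qquad\Delta=\sum_{i<2T}\Delta_i=\|u_0\|^2-\|u_{2T}\|^2.$$
It suffices to prove $\|u_{2T}\|^2\le C\Delta$.

**What is lost in one step.** Put
$$b_i(\gamma)=u_i(\gamma,1)-u_i(\gamma^-),\qquad\beta_i=\frac1T\sum_\gamma m(\gamma)b_i(\gamma)^2.$$
The quantity $\Delta_i$ is the $\hat\pi$-average of the conditional variance of $u_i$ after one step. A variance is half the mean squared difference of two independent copies. At a resting state, keep only the outcomes in which exactly one copy stays. Since staying has probability at least $1/2$, we get
$$\beta_i\le2\Delta_i.\tag{8}$$

**Variation in time.** At a resting state,
$$u_{i+1}(x)-u_i(x)=\sum_{\gamma:\,\gamma^-=x}\frac{m(\gamma)}{T\hat\pi(x)}\,b_i(\gamma).$$
The coefficients sum to $q(x)\le18/T$. The Cauchy-Schwarz inequality, $\pi(x)\le2\hat\pi(x)$ and (8) give
$$\sum_{x\in V}\pi(x)(u_{i+1}(x)-u_i(x))^2\le\frac{36}T\beta_i\le\frac{72}T\Delta_i.$$
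For $x\in V$, let $w(x)=\sum_{i<2T}|u_{i+1}(x)-u_i(x)|$ and $g(x)=u_{2T}(x)$. Then
$$\mathbb E_\pi w^2\le144\Delta,\qquad|u_i(x)-g(x)|\le w(x)\quad(0\le i\le2T).\tag{9}$$

**Variation in space.** For $1\le j\le|\gamma|$ and $T\le i\le2T$, we have $u_i(\gamma,j)=u_{i-|\gamma|+j}(\gamma^+)$. So (9) gives
$$|u_i(\gamma,j)-g(\gamma^+)|\le w(\gamma^+).\tag{10}$$
Taking $j=1$, we obtain
$$|g(\gamma^+)-g(\gamma^-)|\le|b_i(\gamma)|+w(\gamma^+)+w(\gamma^-).$$
Square this, sum against $m$, and average over $T\le i<2T$. Using (c), (8) and (9),
$$\mathcal E_m(g)\le3\sum_{T\le i<2T}\beta_i+54\,\mathbb E_\pi w^2\le C\Delta.$$
By (d), $\mathrm{Var}_\pi(g)\le C\Delta$.

**Conclusion.** Let $\bar g=\mathbb E_\pi g$. Since $u_{2T}$ has mean zero, $\|u_{2T}\|\le\|u_{2T}-\bar g\|$. The interior states of a path $\gamma$ have total stationary mass at most $m(\gamma)$. By (10) and (c),
$$\|u_{2T}\|^2\le\mathrm{Var}_\pi(g)+2\sum_\gamma m(\gamma)\big((g(\gamma^+)-\bar g)^2+w(\gamma^+)^2\big)\le19\,\mathrm{Var}_\pi(g)+18\,\mathbb E_\pi w^2\le C\Delta.$$
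This proves the claim. ∎

### 3.4 The Optimal Bound v.s. Conductance

We next determine how close the best lift comes to the conductance bound.

**Theorem 3.7.** *Every irreducible chain on $n$ states satisfies*
$$\frac1{4\Phi}\le\Gamma\le\frac{C\sqrt{\log n}}{\Phi}.$$
*For infinitely many $n$, there is a lazy reversible chain $M$ with*
$$\Gamma\ge\frac{c\sqrt{\log n}}{\Phi\,\log\log n},\qquad \Gamma=\Theta(\Phi^{-2}),\qquad t_{\rm rel}(M)=O(\Gamma).$$

By Theorem 3.1, no lift improves the chains in the second statement by more than a constant factor, although their conductance would allow a quadratic gain.

The upper bound is a version of the Arora-Rao-Vazirani theorem [2] for directed graphs with arbitrary $\pi$. Weak triangle inequalities of the kind in Definition 2.3 are known to suffice for that theorem [23, 25]. We give a short proof, which is a smoothed form of the Gaussian variance argument in Barak and Steurer's exposition [3].

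Call $g:V\to\mathbb R$ *$\ell$-Lipschitz* if $g(x)-g(y)\le\ell(x,y)$ for all $(x,y)\in E$. Let $\mathrm{dev}(g)=\min_{a\in\mathbb R}\mathbb E_\pi|g-a|$. This is a seminorm, and the minimum is attained at any median.

**Lemma 3.8.** *If $(v,\ell)$ is admissible and $\mathrm{Var}_\pi(v)=1$, then some $\ell$-Lipschitz function $g$ has $\mathrm{dev}(g)\ge c/\sqrt{\log n}$.*

*Proof.* Center $v$. Let $d(x,z)$ be the least $\ell$-length of a path from $x$ to $z$, so that $d(x,z)\ge\|v(x)-v(z)\|^2$. A minimum of functions of the form $d(\cdot,z)+\text{constant}$ is $\ell$-Lipschitz.

The set $S=\{x:\|v(x)\|^2\le2\}$ has $\pi(S)\ge1/2$. The function $g_0=\min_{z\in S}d(\cdot,z)$ has median zero, so
$$\mathrm{dev}(g_0)=\mathbb E_\pi g_0\ge\mathbb E_\pi(\|v\|-\sqrt2)_+^2.$$
If the right side is at least $1/16$, we are done. Otherwise, Minkowski's inequality gives $\mathbb E_\pi\min\{\|v\|,\sqrt2\}^2\ge9/16$, and hence $\mathbb E_\pi\|v\|\ge1/3$.

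Let $\omega$ be a standard Gaussian vector, and let $\beta=16\sqrt{6\log n}$. Define
$$Y_\omega(x)=\max_z\big\{\langle v(z),\omega\rangle-\beta d(x,z)\big\},\qquad W_\omega(x)=Y_\omega(x)-\langle v(x),\omega\rangle.$$
The function $-Y_\omega/\beta$ is $\ell$-Lipschitz for every $\omega$.

Fix $x$, and let $z^*$ attain the maximum. Let $Z$ be the largest absolute value of the at most $n$ standard normal variables $\langle v(z)-v(x),\omega\rangle/\|v(z)-v(x)\|$, where $v(z)\ne v(x)$. Jensen's inequality applied to $e^{Z^2/4}$ gives $\mathbb EZ^2\le4\log(\sqrt2n)\le6\log n$. Comparing $z^*$ with $z=x$,
$$\beta\|v(z^*)-v(x)\|^2\le\beta d(x,z^*)\le\langle v(z^*)-v(x),\omega\rangle\le Z\,\|v(z^*)-v(x)\|.$$
The gradient of $W_\omega(x)$ in $\omega$ is almost everywhere $v(z^*)-v(x)$, so its norm is at most $Z/\beta$. The Gaussian Poincaré inequality, $\mathrm{Var}\,F\le\mathbb E\|\nabla F\|^2$, gives $\mathrm{Var}_\omega W_\omega(x)\le1/256$. Hence $\mathbb E_\omega|W_\omega(x)-W_{-\omega}(x)|\le1/8$.

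Now use the identity
$$2\langle v,\omega\rangle=Y_\omega-Y_{-\omega}-(W_\omega-W_{-\omega}).$$
It gives
$$2\,\mathbb E_\omega\mathrm{dev}(\langle v,\omega\rangle)\le2\,\mathbb E_\omega\mathrm{dev}(Y_\omega)+\tfrac18.$$
Since $v$ is centered, $\mathrm{dev}(\langle v,\omega\rangle)\ge\frac12\mathbb E_\pi|\langle v,\omega\rangle|$. The expectation of the right side over $\omega$ is at least $0.39\,\mathbb E_\pi\|v\|\ge1/8$. So $\mathrm{dev}(Y_\omega)\ge1/16$ for some $\omega$, and $g=-Y_\omega/\beta$ has the required properties. ∎

*Proof (of Theorem 3.7).* The lower bound is (3). For the upper bound, let $(v,\ell)$ be admissible with variance one, and take $g$ from Lemma 3.8. With $A_\theta=\{g>\theta\}$,
$$\sum_eQ(e)\ell(e)\ge\sum_{x,y}Q(x,y)(g(x)-g(y))_+=\int Q(A_\theta,A_\theta^c)\,d\theta\ge\Phi\int\min\{\pi(A_\theta),\pi(A_\theta^c)\}\,d\theta=\Phi\,\mathrm{dev}(g).$$
This proves $\Gamma\le C\sqrt{\log n}/\Phi$. The examples are constructed in Appendix A. ∎

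### 3.5 The Case of a Prescribed Graph

Suppose now that only a connected undirected graph $G$ and a positive distribution $\pi$ are given. A *sampler* is any stationary process with marginal $\pi$ that at each step stays put or crosses an edge of $G$. The search for the best Markov chain on $G$ itself is the fastest mixing problem of [4], which has been related to vertex expansion in [22, 26]. We allow arbitrary memory.

Let $\Gamma(G,\pi)$ be the supremum of $\mathrm{Var}_\pi(v)/\mathbb E_\pi a$ over nonconstant $v$ and $a:V\to[0,\infty)$ such that $v$ is admissible on $G$ with the lengths $\ell(x,y)=a(x)+a(y)$. This is again given by a semidefinite program. Define the vertex expansion $\Psi$ as the minimum of $\pi(S)/\pi(A)$, where $0<\pi(A)\le1/2$ and $S$ contains an endpoint of every edge between $A$ and $A^c$.

**Theorem 3.9.** *The optimal Chernoff time among all samplers is $\Theta(\Gamma(G,\pi))$. It is attained, up to a constant factor, by a lift of a reversible chain on $G$. Moreover,*
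$$\frac1{2\Psi}\le\Gamma(G,\pi)\le\frac{C\sqrt{\log n}}{\Psi},$$
*and the upper bound is attained up to a constant factor by the hypercube with the uniform distribution.*

The proof is in Appendix C.

## Appendix A. Construction of a Markov Chain That No Lift Accelerates

We prove the second statement of Theorem 3.7. Any integrality gap for the Goemans-Linial relaxation of uniform sparsest cut, such as those in [8, 20], gives a lower bound on $\Gamma\Phi$. Our constraints are weaker than those of that relaxation, which allows a direct construction. It is in the spirit of the geometric instances of [14] and uses edge sampling as in [21].

The plan is to start from a walk that can be accelerated by moving in straight lines, and then to sample its edges. Sampling preserves the cuts and destroys the straight lines. All stationary distributions here are uniform, and in this appendix $\pi$ denotes the usual constant.

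Let $q$ be a large integer, and put $k=\lceil20q^2\log q\rceil$, $V=\mathbb Z_q^k$ and $n=q^k$. Let $H$ be the walk whose step $a$ has independent coordinates, equal to $0$ with probability $1/2$ and to $\pm1$ with probability $1/4$ each.

**The conductance of $H$.** Let $U$ be uniform on $\{0,\dots,q-1\}$ and independent of $a$. The symmetric walk with step $Ua$ has, at a character $\theta\ne0$, the eigenvalue
$$\mathbb E\prod_j\frac{1+\cos(2\pi U\theta_j/q)}2\le\frac12.$$
To see the inequality, keep one factor with $\theta_j\neq0$ and bound the others by one. Hence, for uniform $x$ and a set $A$ of density $\mu\le1/2$,
$$\Pr[x\in A,\ x+Ua\notin A]\ge\mu(1-\mu)/2\ge\mu/4.$$
A union bound along $x,x+a,x+2a,\dots$ shows that the left side is at most $q\Pr[x\in A,\ x+a\notin A]$. Thus $H$ has conductance at least $1/(4q)$.

**Sampling the edges.** Let $D=\lceil128\,q\log n\rceil$, so that $D\le q^4$ for large $q$. Join each unordered pair of distinct states $x,y$ by $N_{xy}$ edges, where the $N_{xy}$ are independent Poisson variables with means $D\,H(x,y)$.

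The number of edges leaving a set of size $s\le n/2$ is Poisson with mean at least $Ds/(4q)$. It is less than half its mean with probability at most $e^{-Ds/(32q)}\le n^{-4s}$. A given degree exceeds $2D$ with probability at most $e^{-D/3}$. So, with probability tending to one, none of these events occurs.

In that case, define $M(x,y)=N_{xy}/(4D)$ for $x\neq y$, and put the remaining probability on the diagonal. This is a lazy symmetric chain with
$$\Phi\ge\frac1{32q}.\tag{11}$$

**An admissible pair.** Let $v(x)=k^{-1/2}(e^{2\pi ix_j/q})_{j\le k}$, viewed as a vector in $\mathbb R^{2k}$. It has variance one, and all squared distances are at most $4$.

Let $S\in\mathbb Z^k$ be the sum of $r$ independent copies of $a$. Each coordinate is subgaussian with variance proxy $r/2$, so $\mathbb E\,e^{S_j^2/(2r)}\le\sqrt2$. Hence
$$\Pr[\|S\|^2>2rk]\le e^{-k}2^{k/2}\le e^{-k/2}.$$
Outside this event, $\|v(x+S)-v(x)\|^2\le4\pi^2\|S\|^2/(kq^2)\le80r/q^2$.

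Call a simple path $\gamma$ of length $r\le q^2$ *fast* if $\|v(\gamma^-)-v(\gamma^+)\|^2>80r/q^2$. A simple path uses distinct unordered pairs. So the expected number of fast paths of length $r$ in the sampled multigraph, counted with multiplicity, is at most $nD^re^{-k/2}$. Define
$$\ell(e)=\frac{80}{q^2}+4\cdot\mathbf 1\{e\text{ lies on a fast path of the sampled graph}\}.$$
Then $(v,\ell)$ is admissible. A simple path that is fast or longer than $q^2$ has $\ell(\gamma)\ge4$, and every other simple path satisfies the constraint by definition.

We have $Q(x,y)=N_{xy}/(4Dn)$ for $x\neq y$. The first term of $\ell$ contributes at most $40/q^2$ to $\sum_eQ(e)\ell(e)$. The expected contribution of the second term is at most
$$\frac1{Dn}\sum_{r\le q^2}r\,nD^re^{-k/2}\le q^4\cdot q^{4q^2}\cdot q^{-10q^2}=o(q^{-2}).$$
By Markov's inequality, some outcome satisfies both (11) and $\Gamma\ge q^2/41$.

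For this outcome, $\Gamma\Phi\ge cq$. Since $\log n=\Theta(q^2\log^2q)$, we have $q\ge c\sqrt{\log n}/\log\log n$. Finally, Theorem 3.1, Lemma 2.2, laziness, (2) and (11) give
$$q^2/41\le\Gamma\le C\,t_{\rm rel}(M)\le C'\Phi^{-2}\le C''q^2.$$
So $\Gamma$, $t_{\rm rel}(M)$ and $\Phi^{-2}$ all have order $q^2$. ∎

We do not know whether the factor $\log\log n$ can be removed.

## Appendix B. From Relaxation Time to Tail Bounds

*Proof (of Lemma 2.2).* We combine the subsampling argument of [7] with an operator factorization of the kind used in [12]. All norms and inner products are in $L_2(\rho)$.

Let $\Pi$ be the projection onto constants, and put
$$S=\Pi+2^{-1/2}(I-\Pi),\qquad K=\Pi+2(N^s-\Pi).$$
Then $N^s=SKS$, $\|K\|\le1$ and $S\mathbf 1=\mathbf 1$.

Let $g_i=f_i-\mu$, so that $|g_i|\le1$ and $\mathbb E_\rho g_i^2\le\mu$. For $|r|\le1/3$, let $P_i$ be multiplication by $e^{rg_i}$. We have
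$$\mathbb E_\rho e^{rg_i}\le1+r^2\mu,\qquad\|e^{rg_i}-1\|\le2|r|\sqrt\mu,\qquad\|P_i\|\le3/2.$$
For a unit vector $h=\alpha\mathbf 1+h^\perp$ with $h^\perp$ of mean zero, it follows that
$$\langle h,SP_iSh\rangle\le\alpha^2(1+r^2\mu)+2\sqrt2\,|\alpha r|\sqrt\mu\,\|h^\perp\|+\tfrac34\|h^\perp\|^2\le1+9r^2\mu.$$
The operator $SP_iS$ is positive semidefinite, so its norm is at most $e^{9r^2\mu}$.

Let $X^{(j)}$ be the sum of $g_i(V_i)$ over the $t_j$ indices $i\le t$ that are congruent to $j$ modulo $s$. Then $\mathbb E\,e^{rX^{(j)}}$ has the form $\langle\mathbf 1,(SP_jS)K(SP_{j+s}S)K\cdots\mathbf 1\rangle$, which is at most $e^{9r^2\mu t_j}$. For $|r|\le1/(3s)$, Hölder's inequality gives
$$\mathbb E\,e^{r(X-\mu t)}\le\prod_{j=1}^s\big(\mathbb E\,e^{srX^{(j)}}\big)^{1/s}\le e^{9sr^2\mu t}.$$
Markov's inequality with $r=\pm\min\{\delta,1\}/(18s)$ proves (1) with $\tau=36s$.

For a general initial distribution, the Cauchy-Schwarz inequality gives $\Pr_\varphi[\mathcal A]\le\|\varphi\|_\rho\Pr_\rho[\mathcal A]^{1/2}$ for every event $\mathcal A$. ∎

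## Appendix C. The Case of a Prescribed Graph

*Proof (of Theorem 3.9).*

**Lower bound on the Chernoff time.** A sampler with finite Chernoff time is a realization of an irreducible chain $M$ on $G$. Indeed, otherwise it never enters or leaves some proper subset, and (1) fails for the indicator of that subset.

For $\ell(x,y)=a(x)+a(y)$, we have $\sum_eQ(e)\ell(e)\le2\,\mathbb E_\pi a$. Thus $\Gamma(M)\ge\Gamma(G,\pi)/2$, and Claim 3.2 applies.

**A matching sampler.** Let $\mathcal Q$ be the compact convex set of symmetric flows $Q$ on $G$ with $Q_{\rm out}\le\pi/2$. Each defines a lazy reversible chain. Let $\mathcal P$ be the set of pairs $(v,\ell)$ that are admissible on $G$ and have $\mathrm{Var}_\pi(v)=1$. It is convex in $\ell$ and the Gram matrix of $v$. Since paths in $G$ can be reversed, we may take $\ell$ symmetric. By the minimax theorem and linear programming duality,
$$\max_{Q\in\mathcal Q}\ \inf_{\mathcal P}\sum_eQ(e)\ell(e)=\inf_{\mathcal P}\ \min\{\mathbb E_\pi a:\ a\ge0,\ a(x)+a(y)\ge\ell(x,y)\text{ on edges}\}=\frac1{\Gamma(G,\pi)}.$$
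Let $M$ be the chain of a maximizing $Q$. The value is positive, so $M$ is irreducible. A pair admissible for $M$ becomes admissible on $G$, at no cost, when the unused edges are made long. Hence $\Gamma(M)\le\Gamma(G,\pi)$, and Theorem 3.1 supplies the lift.

**Comparison with $\Psi$.** Taking $v=\mathbf 1_A$ and $a=\mathbf 1_S$ gives $\Gamma(G,\pi)\ge1/(2\Psi)$.

For the upper bound, let $(v,a)$ be feasible with variance one. Lemma 3.8 gives a function $g$ with $|g(x)-g(y)|\le a(x)+a(y)$ on edges and $\mathrm{dev}(g)\ge c/\sqrt{\log n}$. The set $S_\theta=\{x:|g(x)-\theta|\le a(x)\}$ contains an endpoint of every edge leaving $A_\theta=\{g>\theta\}$. Therefore
$$2\,\mathbb E_\pi a=\int\pi(S_\theta)\,d\theta\ge\Psi\int\min\{\pi(A_\theta),\pi(A_\theta^c)\}\,d\theta=\Psi\,\mathrm{dev}(g)\ge\frac{c\,\Psi}{\sqrt{\log n}}.$$

**The hypercube.** This is the standard example for vertex separators; see [13]. On $\{0,1\}^k$, take $v(x)=x$ and $a\equiv1/2$. This gives $\Gamma(G,\pi)\ge k/2$.

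Harper's theorem [17] implies that every set $B$ with $|B|\le2^{k-1}$ has at least $c|B|/\sqrt k$ neighbors outside $B$. Let $A$ and $S$ be as in the definition of $\Psi$. Either $|S\cap A|\ge|A|/2$, or the set $B=A\setminus S$ has size at least $|A|/2$ and all its outside neighbors lie in $S$. In both cases $|S|\ge c'|A|/\sqrt k$. Thus $\Gamma(G,\pi)\,\Psi=\Omega(\sqrt k)=\Omega(\sqrt{\log n})$. ∎
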